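# Iterated Double Kernel estimation of the Delta

Claude

*Autonomous unpublished manuscript*

**Abstract.** The double kernel estimator of Greeks smooths the simulations both in the parameter and in the state variable. When the parameter is the initial value of a Markov process, this produces a kernel of the same nature as the one it started from. We ask what is gained by iterating. We show that, along a geometric sequence of dates, the usual variance $1/(Nh^2)$ becomes $(\ln h)^2/N$. For an elliptic diffusion with unknown coefficients, in any dimension and for any bounded payoff, $N$ independent simulated transitions then give the Delta with mean square error $O((\ln N)^2/N)$. The error is $O(1/N)$ if the diffusion is known to be a martingale. We obtain a central limit theorem. We also prove that, for an unknown drift, no algorithm can remove the factor $(\ln N)^2$, and that algorithms using a bounded number of fixed dates lose a power of $N$.

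## 1 Introduction

This paper takes up the estimators of Elie [6] and of Elie, Fermanian and Touzi [7], whose notation we keep where possible. For a random variable $Z(\lambda)$ in $\mathbb R^n$ and a bounded Borel payoff $\phi$, consider the price and its sensitivity
$$V^\phi(\lambda):=\mathbb E[\phi(Z(\lambda))],\qquad \beta^0:=\nabla V^\phi(\lambda^0).$$
We treat the case where $Z(\lambda)$ is the terminal value of a Markov process started at $\lambda$, so that $\beta^0$ is the *Delta*. The process can be simulated, but its density and its coefficients are unknown.

Three families of methods are in use. First, the pathwise, likelihood ratio and Malliavin estimators [5, 8] have a mean square error (MSE) of order $1/N$. They require the tangent process, the density or the coefficients. The kernel method of Liu and Hong [16] also uses pathwise derivatives.

Second, finite differences only require simulations. With independent draws, central differences have an MSE of order $N^{-2/3}$, and Lam, Li and Zhang [13] show that this is minimax under a third order smoothness condition. For discontinuous payoffs, common random numbers bring it to $N^{-4/5}$, see [9, Chapter 7].

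Third, one may randomize $\lambda$ and differentiate a kernel $K$ of order $p$ and bandwidth $h$. With the best radius of randomization, the variance is of order $1/(Nh^2)$ and the MSE of order $N^{-p/(p+1)}$, provided the price has $p+1$ derivatives [7]. The estimator of [6] adds a second kernel $H$ in the state variable, in order to approximate the score. It reaches at best the rate of the single kernel estimator, under a restriction on $n$. So far, the second kernel has only been a cost.

However, the two kernels together estimate $z\mapsto\nabla_\lambda f(\lambda^0,z)$, where $f$ is the density of $Z(\lambda)$. In the case of the Delta, this is a signed kernel on the same space as $\nabla K$. It can therefore replace $\nabla K$ in a new simulation, started at the date where the first one stopped. *Does iterating the double kernel estimator improve its rate, and what is the best rate that restarting the simulator allows?*

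We show that this rate is $(\ln N)^2/N$, where $N$ counts all the simulated transitions, and that the iterated estimator attains it. The payoff and the drift need only be bounded and measurable, the elliptic diffusion matrix need only be uniformly continuous, and the dimension is arbitrary. For martingales, a variant attains the Monte Carlo rate $1/N$. The lower bound holds for all adaptive algorithms, and under any finite number of bounds on the derivatives of the drift. To our knowledge, all earlier rates for estimators using only independent simulations fall short of $1/N$ by a power of $N$ on such classes.

The closest procedures are those of Wang and Caflisch [19] and of Létourneau and Stentoft [14]. For American options, they combine a dispersed initial state with regressions at the exercise dates. Several of our tools come from other fields. Cancelling signed particles on a discrete set and resampling the result is the principle of [4, 15]. Our bias correction is a truncated Neumann series with signed weights, in the spirit of the probabilistic parametrix method [3]. Geometric stages also give a squared logarithm in multilevel splitting [10]. The entropy estimate in the lower bound adapts the coupling by change of measure of [2], see also [1].

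Section 2 builds the estimator. Section 3 states its asymptotic properties and the lower bounds, and Section 4 contains the proofs.

## 2 Construction of the estimator

Let $X$ be a Markov process in $\mathbb R^n$ on the time interval $[0,1]$, with transition operators $P_{s,t}g(x)=\mathbb E[g(X_t^{s,x})]$. We set $Z(\lambda)=X_1^{0,\lambda}$ and $\lambda^0=0$. A *call* $(s,t,x)$ to the simulator returns a new independent copy of $X_t^{s,x}$. This is our only access to the model. Each call costs one unit, however short $t-s$ is.

### 2.1 The double kernel as a map between kernels

Given a kernel $K$, define the $\mathbb R^n$-valued measure $w_0(dx):=-h^{-n-1}\nabla K(x/h)\,dx$. We write $w(g)$ for $\int g\,dw$. An integration by parts gives
$$\beta_h:=w_0(V^\phi)=\int K(x)\nabla V^\phi(hx)\,dx .\tag{2.1}$$
Draw $\Lambda^1,\dots,\Lambda^m$ from a randomizing law $\ell$, and let $Z^u$ be the answer to the call $(0,t,\Lambda^u)$. Up to its normalization, the numerator of the estimated score in [6] is
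$$z\longmapsto \frac1m\sum_{u=1}^m\frac{dw_0}{d\ell}(\Lambda^u)\,H\Big(\frac{z-Z^u}{h'}\Big),$$
where we allow a second bandwidth $h'$.

Take $t=4h^2$ instead of $t=1$, and $h'\ll h$. The weights have size $1/h$, but they come with both signs, and $H$ makes them cancel. We obtain a kernel which is about twice as wide as $w_0$ and has about half its absolute mass. The price varies by $O(h)$ over the region visited, so this step should add a variance of order $1/m$ only. After $\log_2(1/h)$ such steps we reach maturity.

### 2.2 Dates, kernels and randomization

Fix integers $J,k,m_0,\dots,m_{J-1}\ge1$ and a number $0<\varepsilon\le n^{-1/2}$. Set
$$h:=2^{-J},\qquad r_j:=2^jh,\qquad t_0:=0,\qquad t_j:=r_j^2\quad(1\le j\le J),$$
and write $P_{ij}:=P_{t_i,t_j}$.

The first kernel $K$ is any compactly supported $C^1$ function with $\int K=1$. The second is the triangular kernel $H(v):=\prod_{b=1}^n(1-|v_b|)^+$, which we evaluate on a lattice:
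$$H_jg(z):=\sum_{y\in\varepsilon r_j\mathbb Z^n}H\Big(\frac{z-y}{\varepsilon r_j}\Big)g(y).$$
Thus $H_j$ is a Markov operator. It describes a random *rounding* of $z$ to a lattice point, which has mean $z$ and lies within distance $\sqrt n\,\varepsilon r_j\le r_j$ of $z$.

The new kernels must integrate constants to zero exactly, as $\nabla K$ does. We ensure this with a control variate $\Pi_j$, in one of two versions. With $(e_b)$ the canonical basis,
$$\Pi_jg(z):=g(0)\quad\text{(plain version)},$$
$$\Pi_jg(z):=g(0)+\sum_{b=1}^n z_b\,\frac{g(r_je_b)-g(0)}{r_j}\quad\text{(martingale version)}.$$

Finally, let $\omega(x):=(1+|x|)^3$ and $\omega_i:=\omega(\cdot/r_i)$. To a compactly supported $\mathbb R^n$-valued measure $w_i$, with variation $|w_i|$, we associate a mass, a randomizing law and a weight:
$$M_i:=r_i\int\omega_i\,d|w_i|,\qquad \ell_i:=\frac{r_i\,\omega_i\,|w_i|}{M_i},\qquad \pi_i:=\frac{dw_i}{d\ell_i},\qquad\text{so that }|\pi_i|=\frac{M_i}{r_i\omega_i}.\tag{2.2}$$
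If $w_i=0$, we let $\ell_i$ be the Dirac mass at $0$ and set $\pi_i=0$.

### 2.3 The iterated estimator

Once $w_i$ is known, we simulate *generation* $i$. It consists of $m_i$ conditionally independent copies of the following particle.

1. Draw $\Lambda$ from $\ell_i$. Let $Z_{i+1}$ be the answer to the call $(t_i,t_{i+1},\Lambda)$, and set $S_{i+1}:=1$.
2. For $i<l<(i+k)\wedge J$, toss a fair coin. On heads, obtain $Z_{l+1}$ from the call $(t_l,t_{l+1},Z_l)$ and set $S_{l+1}:=2S_l$. On tails, make the call from an $H_l$-rounding of $Z_l$ and set $S_{l+1}:=-2S_l$.

Step 2 carries the smoothing error forward, so that later dates correct it. It is void when $k=1$. By construction,
$$\mathbb E[S_l\,g(Z_l)\mid\Lambda=x]=Q_{il}g(x),\qquad Q_{i,i+1}:=P_{i,i+1},\quad Q_{i,l+1}:=Q_{il}(I-H_l)P_{l,l+1}.\tag{2.3}$$

We mark the $u$-th particle of generation $i$ by the superscript $i,u$. For $1\le j\le J$, define
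$$\nu_j(g):=\nabla\Pi_jg+\sum_{i=(j-k)^+}^{j-1}\frac1{m_i}\sum_{u=1}^{m_i}\pi_i(\Lambda^{i,u})\,S_j^{i,u}\,(g-\Pi_jg)(Z_j^{i,u}).\tag{2.4}$$
The next kernel, for $j<J$, and the estimator are given by
$$w_j(g):=\nu_j(H_jg),\qquad\qquad \hat\beta:=\nu_J(\phi).$$

The procedure makes at most $k\sum_im_i$ calls. For $j\ge1$ the measure $w_j$ has finitely many atoms, so drawing from $\ell_j$ is elementary. Like a Greek weight, $\nu_J$ does not depend on the payoff.

## 3 Asymptotic properties

### 3.1 Notations

We write $\|g\|_\infty$ for the supremum of $|g|$, $[g]_\alpha$ for its $\alpha$-Hölder seminorm, and $\|\cdot\|_r$ for the norm of $L^r(\Omega)$. For a vector $v$, we set $v^\otimes:=vv'$. The size of the sampling noise on the lattices is measured by
$$\delta:=\varepsilon+\Big(\varepsilon^{-n}\sum_{i<J}\frac1{m_i}\Big)^{1/2}.$$

### 3.2 Moments and limit distribution of the estimator

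**Assumption R.** *There exist $\alpha\in(0,1]$ and $L$ such that, for all $s<t$, all $x$ and all Borel $g$ with $\|g\|_\infty\le1$, the function $P_{s,t}g$ is $C^1$ and*
$$\|\nabla P_{s,t}g\|_\infty\le \frac{L}{(t-s)^{1/2}},\qquad[\nabla P_{s,t}g]_\alpha\le \frac{L}{(t-s)^{(1+\alpha)/2}},\qquad\|X_t^{s,x}-x\|_6\le L\sqrt{t-s}.$$

**Assumption M.** *$\mathbb E[X_t^{s,x}]=x$ for all $s<t$ and all $x$.*

**Assumption G.** *For some positive definite matrix $a$, the total variation distance between the law of $X_t^{s,x}$ and $\mathcal N(x,(t-s)a)$ tends to $0$ as $(s,t,x)\to0$ with $s<t$.*

The martingale version is only used under Assumption M. We put $\gamma:=\alpha$ for that version and $\gamma:=0$ for the plain one. In the analysis of the estimator, the constants $C$ and $\delta_0$ depend only on $n,k,K,\alpha,L$. In particular, they do not depend on the number $J$ of iterations.

**Proposition 3.1.** *Under Assumption R, there is $\delta_0>0$ such that, if $\delta\le\delta_0$ and $\|\phi\|_\infty\le1$, then $|\beta_h-\beta^0|\le Ch^\alpha$ and*
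$$|\mathbb E\hat\beta-\beta_h|\le C\varepsilon^{(1+\alpha)k},\qquad\mathbb E|\hat\beta-\beta_h|^2\le C\varepsilon^{2(1+\alpha)k}+C\sum_{i<J}\frac{4^{-\gamma(J-i)}}{m_i}.$$

When $N$ calls are shared equally between the generations, the last term is $O((\ln h)^2/N)$. The single kernel estimator of the same quantity $\beta_h$ has a variance of order $1/(Nh^2)$.

To describe the limit law, let $f_a$ be the density of $\mathcal N(0,a)$, let $G:=-\nabla f_a$, and set
$$\chi(x):=\sum_{d=1}^k4^{d-1}\Big[(\beta^0\cdot x)^2+(4^d-1)\,\beta^0\cdot a\beta^0\Big],\qquad\Sigma:=\Big(\int\omega|G|\Big)\int\frac{\chi\,G^\otimes}{\omega|G|}-(\beta^0)^\otimes.$$

**Theorem 3.1.** *Let Assumptions R and G hold, and use the plain version with $m_i=m$ for all $i$. Suppose that $J\to\infty$, $\delta\to0$ and $m\varepsilon^{2(1+\alpha)k}/J\to0$.*

(i) *We have $\sqrt{m/J}\,(\hat\beta-\beta_h)\to\mathcal N(0,\Sigma)$ in law.*

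(ii) *If moreover $mh^{2\alpha}/J\to0$, the same holds with $\beta^0$ in place of $\beta_h$.*

**Remark 3.1.** The payoff enters $\Sigma$ only through $\beta^0$. In dimension one, the limit law of the relative error is therefore the same for all payoffs with nonzero Delta.

### 3.3 The case of diffusion dynamics

Consider
$$dX_t=\mu(t,X_t)\,dt+\sigma(t,X_t)\,dW_t,\tag{3.1}$$
where $\mu$ is bounded and Borel, and $\sigma\sigma'$ is bounded, uniformly elliptic and uniformly continuous. The martingale problem is well posed [17, Chapter 7]. *Assumption R then holds for every $\alpha<1$*, with $L$ depending only on $n$, $\alpha$, these bounds and the modulus of continuity.

Indeed, the moment bound follows from the Burkholder inequality. For $g\in C_c^\infty$, the function $v(s,x)=P_{s,t}g(x)$ solves the backward equation in $W^{1,2}_b$ for all large $b$ [12, Theorem IV.9.1]. The interior $W_b^{1,2}$ estimate and the Sobolev embedding [12, Section IV.10 and Lemma II.3.3] show that any such solution on $[0,1]\times\{|x|\le2\}$ satisfies
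$$\|\nabla v(0,\cdot)\|_{C^\alpha(|x|\le1)}\le C\sup|v|.$$
Translation and parabolic scaling by $\sqrt{t-s}\le1$ preserve the bounds on the coefficients, and give the two gradient estimates. By the Arzelà–Ascoli theorem, these estimates are stable under pointwise limits of functions bounded by $1$. They therefore extend to Borel $g$.

Assumption M holds when $\mu=0$. Assumption G holds with $a=\sigma\sigma'(0,0)$ when $\sigma\sigma'$ is Hölder continuous. To see this, remove the drift by Girsanov's theorem, at a cost $O(\sqrt{t-s})$ in total variation. The parametrix expansion [12, Section IV.11] then writes the density as a Gaussian kernel with frozen coefficients, plus a remainder whose $L^1$ norm tends to $0$ with $t-s$.

### 3.4 Optimal choice of the parameters and optimality of the rate

Given a budget $N$, fix $k>n/(2+2\alpha)$ and take
$$\varepsilon:=N^{-1/(2(1+\alpha)k)},\qquad J:=\Big\lceil\frac{\log_2N}{2\alpha}\Big\rceil .$$
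For the diffusions (3.1), any integer $k>n/4$ is admissible. Thus $k=1$ suffices up to dimension three.

**Theorem 3.2.** *Let Assumption R hold. There is $N_0=N_0(n,k,K,\alpha,L)$ such that, for $N\ge N_0$ and every bounded Borel $\phi$, the following estimators use at most $N$ calls and satisfy the stated bounds.*

(i) *For the plain version with $m_i=\lfloor N/(kJ)\rfloor$,*
$$\mathbb E|\hat\beta-\beta^0|^2\le C\|\phi\|_\infty^2\,\frac{(\ln N)^2}{N}.$$

(ii) *Under Assumption M, for the martingale version with $m_i=\lfloor N/(2k(J-i)^2)\rfloor$,*
$$\mathbb E|\hat\beta-\beta^0|^2\le \frac{C\|\phi\|_\infty^2}{N}.$$

In case (i) and under Assumption G, Theorem 3.1 gives $\sqrt N(\hat\beta-\beta^0)/J\to\mathcal N(0,k\Sigma)$.

We turn to lower bounds. For an integer $p\ge1$, let $\mathcal D_p$ be the set of models (3.1) with $\sigma=I$ and a smooth drift satisfying
$$|\partial_t^b\partial_x^{\mathbf c}\mu|\le1\qquad\text{whenever } 2b+|\mathbf c|\le p-1.$$
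An *algorithm* makes $N$ calls and returns an estimate $\check\beta$. Each call may depend on the previous answers and on auxiliary randomness.

**Theorem 3.3.** *Let $\phi$ be a bounded Borel payoff whose Delta $\beta_*$ in the model $\mu=0$, $\sigma=I$ is nonzero. Let $p,D\ge1$ be integers. There is $c>0$ such that the following holds for all large $N$.*

(i) *Every algorithm satisfies*
$$\sup_{\mathcal D_p}\mathbb E|\check\beta-\beta^0|^2\ge c\,\frac{(\ln N)^2}{N}.$$

(ii) *Suppose all calls start and end on a deterministic grid $0=s_0<\dots<s_D=1$, which may depend on $N$. Then*
$$\sup_{\mathcal D_p}\mathbb E|\check\beta-\beta^0|^2\ge c\,N^{-Dp/(Dp+1)}.$$

Assumption R holds uniformly on $\mathcal D_p$. Hence **the minimax MSE on $\mathcal D_p$ is of exact order $(\ln N)^2/N$ for every $p$**. This applies for instance to any digital payoff $\mathbf 1_{\{z_1>x\}}$. For $D=1$, the exponent in (ii) is the exponent $p/(p+1)$ of [7].

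### 3.5 Remarks and extensions

If the initial value is a known differentiable function of the parameter, the chain rule reduces the problem to the Delta.

In general, no such gain is possible for a parameter entering unknown coefficients. Take $dX_t=g(\lambda)dt+dW_t$ in dimension one, with $X_0=0$. Compare $g=0$ with $g(\lambda)=h^{p+1}\sin(\lambda/h)$, where $h=N^{-1/(2p+2)}$. Each call has relative entropy at most $1/(2N)$, while the two sensitivities differ by $h^p|\beta_*|$. By (4.11) below, the rate $N^{-p/(p+1)}$ cannot be improved, even with restarts.

Our results concern rates. The constants deteriorate quickly with $n$ and $k$, and we have not optimized the ratio of the dates or the weight $\omega$. We also assume exact transitions, so any time discretization error has to be analyzed separately.

## 4 Proofs

In Sections 4.1 to 4.4, Assumption R is in force and $\|\phi\|_\infty\le1$.

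### 4.1 Preliminaries

Let $\mathcal F_i$ be the $\sigma$-algebra generated by the whole trajectories of generations $0,\dots,i-1$. The kernel $w_i$ is $\mathcal F_i$-measurable.

For a particle of generation $i$, put $U_l:=|Z_l-\Lambda|/r_i$. The particle makes at most $k$ transitions and roundings, all at scales at most $2^kr_i$. Therefore
$$\mathbb E[U_l^6\mid\mathcal F_i,\Lambda]\le C,\qquad|S_l|=2^{l-i-1}.\tag{4.1}$$
Since $\omega_j(Z_j)\le\omega_i(\Lambda)(1+U_j)^3$, formulas (2.2) and (2.4) give
$$M_j\le C+C\sum_{i=(j-k)^+}^{j-1}\frac{M_i}{m_i}\sum_u(1+U_j^{i,u})^3.$$
By induction, $\bar M:=\max_{j<J}\|M_j\|_2$ is finite. This argument ignores cancellations, and the resulting bound grows exponentially in $J$. The main task is to bound $\bar M$ independently of $J$.

Fix $1\le j\le J$ and a Borel function $g$ with $\|g\|_\infty\le1$. Set
$$v_l:=P_{lj}g\quad(0\le l<j),\qquad\tilde v_l:=H_lv_l\quad(1\le l<j),\qquad v_j=\tilde v_j:=g.$$

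**Lemma 4.1.** *We have*
$$\|(I-H_l)v_l\|_\infty\le C(\varepsilon r_l/r_j)^{1+\alpha},\qquad1\le l<j,\tag{4.2}$$
$$|(\tilde v_l-\Pi_l\tilde v_l)(z)|\le C\Big(\frac{r_l+|z|}{r_j}\Big)^{1+\gamma},\qquad1\le l\le j.\tag{4.3}$$

**Proof.** For $l<j$ we have $t_j-t_l\ge\frac34r_j^2$. Hence $\|\nabla v_l\|_\infty\le C/r_j$ and $[\nabla v_l]_\alpha\le Cr_j^{-1-\alpha}$. The rounding is centered, so a first order Taylor expansion gives (4.2).

For $l<j$, let $e$ be $\tilde v_l$ minus the Taylor polynomial of $v_l$ at $0$. We take this polynomial of degree $0$ in the plain version and of degree $1$ in the martingale version. For $l=j$, let $e:=g$. In all cases, $|e(z)|$ is bounded by the right-hand side of (4.3). So is $|\Pi_le(z)|$, because
$$|\Pi_le(z)|\le C(1+|z|/r_l)\sup_{|x|\le r_l}|e(x)|.$$
It remains to note that $\tilde v_l-\Pi_l\tilde v_l=e-\Pi_le$. $\square$

### 4.2 A martingale decomposition

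To a particle of generation $i<j$ we attach the variable
$$F_i:=\sum_{l=i+1}^{(i+k)\wedge j}S_l\,(\tilde v_l-\Pi_l\tilde v_l)(Z_l).$$
Let $\Gamma_i$ be the average of $\pi_i(\Lambda)F_i$ over the generation. Define $\rho_i:=Q_{i,i+k}(I-H_{i+k})v_{i+k}$ if $i+k<j$, and $\rho_i:=0$ otherwise.

**Lemma 4.2.** *We have $\nu_j(g)=w_0(P_{0j}g)+T^1_j(g)-T_j^2(g)$, where*
$$T_j^1(g):=\sum_{i<j}\big(\Gamma_i-\mathbb E[\Gamma_i\mid\mathcal F_i]\big),\qquad T_j^2(g):=\sum_{i<j}w_i(\rho_i).$$
*Both terms are linear in $g$, and*
$$r_j^2\,\mathbb E|T_j^1(g)|^2\le C\bar M^2\sum_{i<j}\frac{4^{-\gamma(j-i)}}{m_i},\tag{4.4}$$
$$r_j|T_j^2(g)|\le C\varepsilon^{(1+\alpha)k}\sum_{i<j}2^{-\alpha(j-i)}M_i.\tag{4.5}$$
*The bound (4.5) holds simultaneously for all $g$ with $\|g\|_\infty\le1$.*

**Proof.** 1. Exchanging the sums over $i$ and $l$, and using (2.4), we get
$$\sum_{i<j}\Gamma_i=\sum_{l=1}^j\big(\nu_l(\tilde v_l)-\nabla\Pi_l\tilde v_l\big)=\nu_j(g)+\sum_{l=1}^{j-1}w_l(v_l)-\sum_{l=1}^j\nabla\Pi_l\tilde v_l.$$
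Let $e$ be constant in the plain version, or affine in the martingale version. Then $w_i(e)=\nabla e$, and $e$ is fixed by every $H_l$ and every $P_{l,l+1}$. Hence $Q_{il}e=e\,\mathbf 1_{l=i+1}$. Moreover, (2.3) gives
$$Q_{il}\tilde v_l=Q_{il}v_l-Q_{i,l+1}v_{l+1},\qquad l<j.$$
The conditional mean of $F_i$ therefore telescopes, and
$$\mathbb E[\Gamma_i\mid\mathcal F_i]=w_i(v_i)-w_i(\rho_i)-\nabla\Pi_{i+1}\tilde v_{i+1}.$$
Summing over $i<j$ and subtracting from the first identity proves the decomposition.

2. By (2.2) and (4.3),
$$r_j|\pi_i(\Lambda)F_i|\le C\,2^{-\gamma(j-i)}M_i\sum_l(1+U_l)^2 .$$
With (4.1), this yields
$$\mathbb E\big[|r_j\pi_i(\Lambda)F_i|^3\mid\mathcal F_i\big]^{1/3}\le C\,2^{-\gamma(j-i)}M_i.\tag{4.6}$$
The particles of a generation are conditionally independent, and the terms of $T^1_j(g)$ are martingale differences. This gives (4.4).

3. By (4.2), applied with $j=l+1$, each operator $(I-H_l)P_{l,l+1}$ has norm at most $C\varepsilon^{1+\alpha}$ on bounded functions. The operator $Q_{i,i+k}$ contains $k-1$ such factors. One more use of (4.2) gives
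$$\|\rho_i\|_\infty\le C\varepsilon^{(1+\alpha)k}(r_i/r_j)^{1+\alpha}.$$
Since $|w_i|(\mathbb R^n)\le M_i/r_i$, we obtain (4.5). $\square$

### 4.3 Stability, bias and variance

Let $R\ge4$ be such that $K$ is supported in $\{|x|\le R\}$. For $1\le j<J$ and $y\in\varepsilon r_j\mathbb Z^n$, put $g_y:=H((\cdot-y)/(\varepsilon r_j))$, so that $w_j\{y\}=\nu_j(g_y)$. We study separately the error near the origin and the mass of the tail:
$$A_j(R):=r_j\sum_{|y|\le Rr_j}\big|w_j\{y\}-w_0(P_{0j}g_y)\big|,\qquad B_j(R):=r_j\int_{|x|>Rr_j}\omega_j\,d|w_j|.$$
The second definition also applies to $j=0$, and $B_0(R)=0$. Constants denoted by $C_R$ may depend on $R$.

**Lemma 4.3.** *There is $\delta_0>0$ such that, if $\delta\le\delta_0$, then $\bar M\le C$. Moreover, for all such $R$ and $1\le j<J$,*
$$\|A_j(R)\|_2\le C_R\,\delta,\qquad\|B_j(R)\|_2\le C(R^{-1}+\delta),$$
$$M_j\le(1+R)^3\big(C+A_j(R)\big)+B_j(R).\tag{4.7}$$

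**Proof.** 1. For any signs $\varsigma_y=\pm1$, the function $\sum_y\varsigma_yg_y$ is bounded by $1$. As in (2.1), Assumption R gives $r_j|w_0(P_{0j}g)|\le C$ whenever $\|g\|_\infty\le1$. Choosing the signs separately for each coordinate, we get $r_j\sum_y|w_0(P_{0j}g_y)|\le C$. This proves (4.7).

In the rest of this step, sums run over $|y|\le Rr_j$ and have at most $(3R/\varepsilon)^n$ terms. Choosing signs in the same way in (4.5) gives
$$\Big\|r_j\sum_y|T_j^2(g_y)|\Big\|_2\le C\varepsilon\bar M.$$
For $T^1_j$, take independent uniform signs. The Cauchy–Schwarz inequality and (4.4) give
$$\mathbb E\Big(r_j\sum_y|T_j^1(g_y)|\Big)^2\le\Big(\frac{3R}\varepsilon\Big)^nr_j^2\;\mathbb E\Big|T_j^1\Big(\sum_y\varsigma_yg_y\Big)\Big|^2\le C_R\,\delta^2\bar M^2.$$
By Lemma 4.2, we conclude that
$$\|A_j(R)\|_2\le C_R\,\delta\bar M.\tag{4.8}$$

2. In the tail, particles are too rare to cancel, and we use the doubling of the scale instead. After rounding, the terms of (2.4) involving $\Pi_j$ only charge the ball of radius $2r_j$. Hence, by (2.2) and (4.1),
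$$B_j(R)\le\sum_{d=1}^{k\wedge j}2^{2d-1}M_{j-d}\,\bar Y_d,\tag{4.9}$$
where $\bar Y_d$ is the average, over generation $i=j-d$, of
$$Y:=\frac{(2+|Z_j|/r_j)^3}{\omega_i(\Lambda)}\,\mathbf 1_{\{|Z_j|>(R-1)r_j\}}.$$
Write $x:=|\Lambda|/r_i$. Then $|Z_j|/r_j\le2^{-d}x+U_j$, so
$$Y\le\Big(2^{-d}+\frac{2+U_j}{1+x}\Big)^3.$$
If $x\le R$, then $Y$ vanishes unless $U_j>R/4$. Treating the cases $x>R$ and $x\le R$ separately, we deduce from (4.1) that
$$\mathbb E[Y\mid\mathcal F_i,\Lambda]\le8^{-d}\mathbf 1_{\{x>R\}}+C/R,\qquad\mathbb E[Y^2\mid\mathcal F_i]\le C.$$
Now $M_i\,\mathbb P[x>R\mid\mathcal F_i]=B_i(R)$ and $m_i^{-1/2}\le\delta$. Splitting $\bar Y_d$ into its conditional mean and its fluctuation, we get
$$\|M_i\bar Y_d\|_2\le8^{-d}\|B_i(R)\|_2+C(R^{-1}+\delta)\bar M.$$
We insert this in (4.9). Since $\sum_{d\ge1}2^{2d-1}8^{-d}=\frac12$, it follows that
$$\max_{j<J}\|B_j(R)\|_2\le C(R^{-1}+\delta)\bar M.\tag{4.10}$$

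3. We have $M_0=\int\omega|\nabla K|$. Together with (4.7), (4.8) and (4.10), this gives
$$\bar M\le C_R+(C_R\,\delta+C/R)\,\bar M.$$
Choose first $R$, then $\delta_0$, so that the factor in parentheses is at most $1/2$. As $\bar M$ is finite, we obtain $\bar M\le C$. The remaining claims follow from (4.8) and (4.10), which hold for every admissible $R$. $\square$

**Proof of Proposition 3.1.** The bound on $\beta_h-\beta^0$ follows from (2.1) and Assumption R. Lemma 4.2 with $j=J$ and $g=\phi$ reads
$$\hat\beta-\beta_h=T^1_J(\phi)-T_J^2(\phi),\qquad\mathbb E\,T^1_J(\phi)=0.$$
We conclude by (4.4), (4.5) and Lemma 4.3, since $r_J=1$. $\square$

**Proof of Theorem 3.2.** In both cases, $k\sum_im_i\le N$, and $\sum_i1/m_i\le CJ^3/N$ for large $N$. By the choice of $k$, $\varepsilon^{-n}$ is a power of $N$ with exponent less than $1$. Hence $\delta\to0$ and Proposition 3.1 applies. Both $h^{2\alpha}$ and $\varepsilon^{2(1+\alpha)k}$ are at most $1/N$. The remaining term is $O(J^2/N)$ in case (i), and at most $CN^{-1}\sum_{d\ge1}d^24^{-\alpha d}$ in case (ii). $\square$

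### 4.4 Central limit theorem

**Proof of Theorem 3.1.** Part (ii) follows from (i) and Proposition 3.1. For (i), take $j=J$ and $g=\phi$. By (4.5) and Lemma 4.3, it suffices to study $\sqrt{m/J}\,T_J^1(\phi)$.

1. Order the particles by generation. This variable is then a sum of $mJ$ martingale differences. By (4.6), the sum of their conditional third absolute moments is at most
$$Cm(mJ)^{-3/2}\sum_iM_i^3\le Cm^{-1/2}\Big(\frac1J\sum_iM_i^2\Big)^{3/2},$$
which tends to $0$ in probability. The sum of their conditional covariances is $J^{-1}\sum_i\Sigma_i$, where
$$\Sigma_i:=\mathrm{Var}[\pi_i(\Lambda)F_i\mid\mathcal F_i],\qquad|\Sigma_i|\le CM_i^2.$$
By the martingale central limit theorem [11, Corollary 3.1] and the Cramér–Wold device, it is enough that $J^{-1}\sum_i\Sigma_i\to\Sigma$ in probability.

Since $\mathbb E|\Sigma_i|\le C$, this will follow if $\Sigma_i\to\Sigma$ in $L^1$ along every sequence of indices with $i\to\infty$ and $J-i\to\infty$. Fix such a sequence. Lemma 4.3 gives $\limsup\|(M_i-C_R)^+\|_2\le C/R$, so $M_i^2$ is uniformly integrable. We therefore only need $\Sigma_i\to\Sigma$ in probability.

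2. We first identify the limit of the kernels. For $\|g\|_\infty\le1$, set
$$\Phi_g(x):=\mathbb E\big[g(X_{t_i}^{0,r_ix}/r_i)\big],\qquad\Phi^*_g(x):=\int g(z)f_a(z-x)\,dz.$$
By Assumption G, $\Phi_g-\Phi_g^*\to0$ uniformly in $|x|\le1$ and in $g$. The gradients of these functions have bounded $\alpha$-Hölder seminorms, by Assumption R. Hence $\nabla\Phi_g(0)-\nabla\Phi_g^*(0)\to0$ uniformly in $g$, and
$$r_i\,w_0\big(P_{0i}[g(\cdot/r_i)]\big)=\int K(x)\nabla\Phi_g(2^{-i}x)\,dx=\int gG+o(1),$$
again uniformly in $g$.

Put $\hat w_y:=r_iw_i\{r_iy\}$ for $y\in\varepsilon\mathbb Z^n$. We apply the last estimate to the functions $\sum_y\pm H((\cdot-y)/\varepsilon)$. Since $G$ is uniformly continuous and $\|A_i(R)\|_2\to0$, we find, for each $R$,
$$\sum_{|y|\le R}|\hat w_y-\varepsilon^nG(y)|\longrightarrow0\quad\text{in probability.}$$

3. We next identify the limit of $F_i$. Let $i<l\le i+k$ and $|x|\le r_l$. Since $V^\phi=P_{0l}v_l$,
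$$V^\phi(x)=v_l(0)+\nabla v_l(0)\cdot\mathbb E X_{t_l}^{0,x}+O(r_l^{1+\alpha}).$$
Assumption G and the moment bound give $\mathbb EX_{t_l}^{0,x}=x+o(r_l)$. Comparing with $V^\phi(x)-V^\phi(0)=\beta^0\cdot x+o(r_l)$, we get $\nabla v_l(0)\to\beta^0$. With (4.2), this gives
$$\Big|\frac{F_i}{r_i}-\sum_{d=1}^kS_{i+d}\,\beta^0\cdot\frac{Z_{i+d}}{r_i}\Big|\le o(1)\sum_{d=1}^k\Big(1+\frac{|Z_{i+d}|}{r_i}\Big)^2.$$

Condition on $\Lambda=r_iy$. The roundings move the particle by $O(\varepsilon r_i)$. By Assumption G, the vector $(Z_{i+d}/r_i)_{d\le k}$ thus converges in law to $(y+a^{1/2}W_{4^d-1})_{d\le k}$. The convergence is locally uniform in $y$ and holds jointly with the coins, which are independent of $W$ in the limit. Furthermore,
$$\mathbb ES_{i+d}=\mathbf 1_{d=1},\qquad\mathbb E[S_{i+d}S_{i+d'}]=4^{d-1}\mathbf 1_{d=d'}.$$
Let $\kappa_b(y):=\mathbb E[(F_i/r_i)^b\mid\Lambda=r_iy]$ for $b=1,2$. By (4.1), these moments converge: $\kappa_1(y)\to\beta^0\cdot y$ and $\kappa_2(y)\to\chi(y)$, locally uniformly. By (4.3), we also have $|\kappa_b(y)|\le C(1+|y|)^b$.

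4. From (2.2),
$$\Sigma_i=\Big(\sum_y\omega(y)|\hat w_y|\Big)\Big(\sum_y\frac{\kappa_2(y)\,\hat w_y^\otimes}{\omega(y)|\hat w_y|}\Big)-\Big(\sum_y\kappa_1(y)\hat w_y\Big)^\otimes .$$
In each sum, the terms with $|y|>R$ contribute at most $CB_i(R)$. The map $v\mapsto v^\otimes/|v|$, extended by $0$ at the origin, is Lipschitz. By steps 2 and 3, the sums over $|y|\le R$ therefore converge in probability to the corresponding integrals. Finally, $\limsup\|B_i(R)\|_2\le C/R$ and $\int(\beta^0\cdot y)G(y)\,dy=\beta^0$. Letting $R\to\infty$ gives $\Sigma_i\to\Sigma$ in probability. $\square$

### 4.5 Lower bounds

We use Le Cam's two point method. Suppose that two models have sensitivities $\beta$ and $\beta_*$, and that the relative entropy between their answers to any single call is at most $\mathcal E$. By the chain rule, the relative entropy between the two laws of a whole run is at most $N\mathcal E$. Any test between the models then has an error probability at least $\frac14e^{-N\mathcal E}$ under one of them [18, Theorem 2.2]. Hence, in one of the two models, the MSE is at least
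$$\tfrac1{16}\,|\beta-\beta_*|^2\,e^{-N\mathcal E}.\tag{4.11}$$

Let $0<8\tau\le\tau'\le1/2$. Choose a smooth function $\zeta$ with values in $[0,1]$, supported in $[\tau,\tau']$ and equal to $1$ on $[2\tau,\tau'/2]$. We can do so with $|\zeta^{(b)}(t)|\le C_bt^{-b}$, where $C_b$ does not depend on $\tau$ or $\tau'$. For $\theta>0$, we compare Brownian motion with the model of drift
$$\mu(t,x):=\frac{\theta\,\zeta(t)}{\sqrt t}\,\psi\Big(\frac x{\sqrt t}\Big),\qquad\psi(x):=xe^{-|x|^2}.$$
Its derivatives satisfy $|\partial_t^b\partial_x^{\mathbf c}\mu|\le C_{b,\mathbf c}\,\theta\,\tau^{-(1+2b+|\mathbf c|)/2}$. So there is $c_p>0$ such that this model belongs to $\mathcal D_p$ whenever $\theta\le c_p\tau^{p/2}$.

Let $\beta^\mu$ be its Delta, and set $\bar\zeta:=\int\zeta(t)\,dt/t$. Note that
$$\ln2\le\ln\frac{\tau'}{4\tau}\le\bar\zeta\le\ln\frac{\tau'}\tau .$$
The next two lemmas show that all the time scales in $[\tau,\tau']$ add up in the Delta, whereas the information in one call does not grow with their number.

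**Lemma 4.4.** *There is $c_0>0$, depending only on $n$, such that $\beta^\mu-\beta_*=\theta\bar\zeta\,(c_0\beta_*+o(1))$ as $\tau'\to0$ and $\theta\bar\zeta\to0$.*

**Proof.** Let $v^\mu(s,x)$ and $v^0(s,x)$ be the prices at time $s$ in the two models. They coincide for $s\ge1/2$, and are smooth with bounded derivatives for $s\le1/2$. Duhamel's formula and a Gaussian integration by parts give
$$\nabla(v^\mu-v^0)(s,x)=\int_s^{1/2}\mathbb E\Big[\frac{W_{t-s}}{t-s}\,(\mu\cdot\nabla v^\mu)(t,x+W_{t-s})\Big]dt.\tag{4.12}$$
Splitting the integral at $t=2s$, we find
$$\int_s^{1/2}\frac{\zeta(t)\,dt}{\sqrt{t(t-s)}}\le2+\sqrt2\,\bar\zeta\le C\bar\zeta.$$
Thus $\sup|\nabla(v^\mu-v^0)|\le C\theta\bar\zeta\sup|\nabla v^\mu|$ on $[0,1/2]\times\mathbb R^n$. It follows that $\nabla v^\mu\to\nabla v^0$ uniformly on this set.

At $(s,x)=(0,0)$, formula (4.12) becomes
$$\beta^\mu-\beta_*=\theta\int\mathbb E\big[W_1\,\psi(W_1)\cdot\nabla v^\mu(t,\sqrt t\,W_1)\big]\,\frac{\zeta(t)}t\,dt.$$
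By symmetry, $\mathbb E[W_1\psi(W_1)']=c_0I$ with $c_0>0$. The expectation in the integral therefore tends to $c_0\beta_*$, uniformly in $t\le\tau'$. $\square$

**Lemma 4.5.** *The relative entropy of the law of $X_t^{s,x}$ with respect to $\mathcal N(x,(t-s)I)$ is at most $9\theta^2/2$. If $(s+t)/2\ge\tau'$, it is also at most $4\theta^2\tau'/(t-s)$.*

**Proof.** Let $\Delta:=(t-s)/2$. We postpone to the second half of $[s,t]$ the drift accumulated during the first half. To this end, define the adapted process
$$\xi_r:=\mathbf 1_{\{r>s+\Delta\}}\Big(\mu(r,X_r)+\frac1\Delta\int_s^{s+\Delta}\mu(u,X_u)\,du\Big).$$
Then $X_t=x+W_t-W_s+\int_s^t\xi_r\,dr$. Since $|\mu(r,\cdot)|\le\theta/\sqrt{r-s}$, we have $|\xi|\le3\theta/\sqrt\Delta$.

By Girsanov's theorem, $X_t$ has law $\mathcal N(x,(t-s)I)$ under the measure $\mathbb Q$ with density $\exp(-\int_s^t\xi\cdot dW-\frac12\int_s^t|\xi|^2)$. The relative entropy of $\mathbb P$ with respect to $\mathbb Q$ equals
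$$\tfrac12\,\mathbb E\int_s^t|\xi_r|^2dr\le9\theta^2/2.$$
It can only decrease when both measures are restricted to $\sigma(X_t)$.

If $s+\Delta\ge\tau'$, then $\mu$ vanishes on the second half of the interval. In that case $|\xi|\le2\theta\sqrt{\tau'}/\Delta$, which gives the second bound. $\square$

**Proof of Theorem 3.3.** (i) Take $\tau=N^{-1/p}$, $\tau'=\sqrt\tau$ and $\theta=c_pN^{-1/2}$. The model belongs to $\mathcal D_p$, and $\bar\zeta\sim(\ln N)/(2p)$. By Lemma 4.4, $|\beta^\mu-\beta_*|\ge c\ln N/\sqrt N$ for large $N$. By Lemma 4.5, $N\mathcal E\le9c_p^2/2$. We conclude with (4.11).

(ii) Put $\eta:=N^{1/(Dp+1)}$, and assume $\eta\ge16$. The numbers $s_i\vee\eta^{-D}$ increase from $\eta^{-D}$ to $1$ in $D$ steps. Hence there is an index $i$ such that
$$s_{i+1}\ge\eta\tau,\qquad\text{where }\tau:=s_i\vee\eta^{-D}.$$
Take $\tau'=8\tau\le8/\eta$ and $\theta=c_p\eta^{-Dp/2}$. The model belongs to $\mathcal D_p$, and Lemma 4.4 gives $|\beta^\mu-\beta_*|\ge c\theta$ for large $N$, uniformly over the grids.

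The drift vanishes outside $[s_i,s_{i+1}]$. A call that does not cover this interval has the same law in both models. A call $(s,t,x)$ that covers it satisfies $(s+t)/2\ge\tau'$ and $t-s\ge(\eta-1)\tau$. Lemma 4.5 then yields
$$N\mathcal E\le\frac{32N\theta^2}{\eta-1}\le64c_p^2.$$
By (4.11), the MSE in one of the two models is at least a constant times $\theta^2=c_p^2N^{-Dp/(Dp+1)}$. $\square$

## References

[1] J. Altschuler and S. Chewi. Shifted composition I: Harnack and reverse transport inequalities. Preprint, 2023.

[2] M. Arnaudon, A. Thalmaier and F.-Y. Wang. Harnack inequality and heat kernel estimates on manifolds with curvature unbounded below. *Bull. Sci. Math.* 130, 2006.

[3] V. Bally and A. Kohatsu-Higa. A probabilistic interpretation of the parametrix method. *Ann. Appl. Probab.* 25, 2015.

[4] G. Booth, A. Thom and A. Alavi. Fermion Monte Carlo without fixed nodes: a game of life, death, and annihilation in Slater determinant space. *J. Chem. Phys.* 131, 2009.

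[5] M. Broadie and P. Glasserman. Estimating security price derivatives using simulation. *Management Sci.* 42, 1996.

[6] R. Elie. Double Kernel estimation of sensitivities. arXiv:0909.2624, 2009.

[7] R. Elie, J.-D. Fermanian and N. Touzi. Kernel estimation of Greek weights by parameter randomization. *Ann. Appl. Probab.* 17, 2007.

[8] E. Fournié, J.-M. Lasry, J. Lebuchoux, P.-L. Lions and N. Touzi. Applications of Malliavin calculus to Monte Carlo methods in finance. *Finance Stoch.* 3, 1999.

[9] P. Glasserman. *Monte Carlo Methods in Financial Engineering*. Springer, 2004.

[10] P. Glasserman, P. Heidelberger, P. Shahabuddin and T. Zajic. Multilevel splitting for estimating rare event probabilities. *Oper. Res.* 47, 1999.

[11] P. Hall and C. Heyde. *Martingale Limit Theory and Its Application*. Academic Press, 1980.

[12] O. Ladyzhenskaya, V. Solonnikov and N. Ural'tseva. *Linear and Quasi-linear Equations of Parabolic Type*. AMS, 1968.

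[13] H. Lam, H. Li and X. Zhang. Minimax efficient finite-difference stochastic gradient estimators using black-box function evaluations. arXiv:2007.04443, 2020.

[14] P. Létourneau and L. Stentoft. Simulated Greeks for American options. *Quant. Finance* 23, 2023.

[15] L.-H. Lim and J. Weare. Fast randomized iteration: diffusion Monte Carlo through the lens of numerical linear algebra. *SIAM Rev.* 59, 2017.

[16] G. Liu and L. J. Hong. Kernel estimation of the Greeks for options with discontinuous payoffs. *Oper. Res.* 59, 2011.

[17] D. Stroock and S. Varadhan. *Multidimensional Diffusion Processes*. Springer, 1979.

[18] A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[19] Y. Wang and R. Caflisch. Pricing and hedging American-style options: a simple simulation-based approach. *J. Comput. Finance* 13, 2010.
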